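\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Integrality and bounded subdeterminants\\ in absolute value linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An absolute value linear program with constraints $Ax-D|x|\leq b$ has $2^n$ constraint matrices $A-D\diag(s)$, one for each orthant. For integer $A$ and $D$, Hlad\'{\i}k and Hartman asked whether unimodularity of all these matrices, which governs integrality of the vertices, can be checked in polynomial time. We show that it can: it suffices to inspect $n+1$ fixed orthants and one orthant computed from the data. More generally, the maximal subdeterminants of all $2^n$ matrices are bounded by $\Delta$ if and only if this is so in $2^{O(\Delta)}n$ efficiently computable orthants. The exponential dependence of the running time on $\Delta$ is unavoidable under the Exponential Time Hypothesis, and for half-integer data the problem is co-NP-complete already for $\Delta=1$. We also prove that boundedness and solvability for every right-hand side, both intractable in general, are polynomially decidable for unimodular systems of full rank. As a consequence, one can decide in polynomial time whether the convex hull of the feasible set is an integral polytope for every integer~$b$.
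\end{abstract}

\section{Introduction}

Two classical facts connect linear and integer programming. Integrality of the vertices for every integer right-hand side is a property of the subdeterminants~\cite{HofKru1956}, and this property can be recognized in polynomial time~\cite{Sey1980,Schr1986}. Hlad\'{\i}k and Hartman~\cite{HlaHar2023} carried the first fact over to linear programs with absolute values and left the second as an open problem. We solve their problem, and we extend the solution from unimodularity to an arbitrary bound on the subdeterminants.

\paragraph{Notation}
The symbols $A_{i*}$ and $A_{*j}$ stand for a row and a column of a matrix $A$, and $A_B$ consists of the rows indexed by a set~$B$. We write $I_n$ for the identity matrix, $e_j$ for a unit vector, and $e$ for the all-ones vector. A \emph{sign vector} is an element of $\{\pm1\}^n$, and $\sgn(x)$ is the sign vector of $x$, with $\sgn(0)=1$. For $J\subseteq\{1,\dots,n\}$ we put $s^J\coloneqq\prod_{j\in J}s_j$.

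\paragraph{The problem}
We consider the absolute value LP problem
\begin{align}\label{avlp}
\max\ c^Tx \ \ \mbox{subject to}\ \ Ax-D|x|\leq b
\end{align}
and denote its feasible set by $\cM(b)$. Except in Proposition~\ref{propHalf}, we work in the setting of \cite[Sect.~4]{HlaHar2023}:
\begin{quote}
\textbf{Assumption.} $A,D\in\Z^{m\times n}$ and $D\geq0$.
\end{quote}
For $s\in\R^n$, let $A(s)\coloneqq A-D\diag(s)$. If $s$ is a sign vector, then $Ax-D|x|\leq A(s)x$, with equality in the orthant $\diag(s)x\geq0$. Hence
\begin{align}\label{union}
\cM(b)=\bigcup_{s\in\{\pm1\}^n}\cP_s(b),\qquad
\cP_s(b)\coloneqq\{x\in\R^n;\,A(s)x\leq b\}.
\end{align}
The letter $B$ always denotes a set of $n$ row indices. We define
\begin{align*}
p_B(s)\coloneqq\det A(s)_B,\qquad
\mu(s)\coloneqq\max_B|p_B(s)|,\qquad
\mu^*\coloneqq\max_{s\in\{\pm1\}^n}\mu(s),
\end{align*}
where $\mu(s)=0$ if $m<n$. We call $A(s)$ \emph{unimodular} if $\mu(s)\leq1$; in \cite{HlaHar2023} the term is applied to the transpose. The numbers $\tau(s)$ and $\tau^*$ are defined likewise from the square subdeterminants of all orders, the empty one being~$1$. Thus $\tau(s)\leq1$ means total unimodularity. If we append the rows of $I_n$ to $A$ and zero rows to $D$, then $\mu$ of the new system is $\tau$ of the old one, so every result on $\mu$ applies to $\tau$ as well.

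The question of \cite{HlaHar2023} is whether checking $\mu^*\leq1$ is polynomial or NP-hard. We study the condition $\mu^*\leq\Delta$ for any integer $\Delta\geq1$.

\paragraph{Earlier work}
For $D$ of rank one, a polynomial test of $\mu^*\leq1$ is given in \cite[Prop.~12]{HlaHar2023}, and an extension to fixed rank is announced there. On the other hand, a list of sign vectors that is fixed in advance and decides $\mu^*\leq1$ must have at least $2^{n-1}$ members \cite[Prop.~11]{HlaHar2023}.

Total unimodularity is easier. Grappe and Vall\'ee \cite[Lemma~3.7]{GraVal2026} deduced from Camion's theorem that if each row of a $0,\pm1$ matrix is chosen from a list of rows with a common support, then total unimodularity of all choices can be tested by changing one row at a time. After transposition, this covers the condition $\tau^*\leq1$. It does not cover $\mu^*\leq1$, for which single changes are insufficient, nor any $\Delta\geq2$. Celaya, Kuhlmann and Weismantel~\cite{CelKuh2026} studied matrices with one parameter whose subdeterminants lie in a prescribed set of polynomials. We borrow their use of the Desnanot--Jacobi identity. Other borrowed tools are credited where they appear.

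\paragraph{Roadmap}
Section~\ref{sBasic} treats the subdeterminants as polynomials in~$s$. Section~\ref{sIntegr} shows that $n+2$ orthants decide $\mu^*\leq1$ (Theorem~\ref{thmUnimod}), and it derives polynomial tests for boundedness, solvability and integrality of the convex hull (Theorem~\ref{thmHull}). Section~\ref{sDelta} contains the general result: the condition $\mu^*\leq\Delta$ reduces to the same condition for $2^{O(\Delta)}n$ ordinary matrices (Theorem~\ref{thmDelta}). Section~\ref{sLower} gives the corresponding lower bounds.

\subsection{Motivation}\label{ssMotiv}

\paragraph{Integrality of vertices}
The vertices of $\cP_s(b)$ are integral for all $b\in\Z^m$ if and only if $\mu(s)\leq1$; see \cite[Prop.~10]{HlaHar2023}. One direction is Cramer's rule. For the other, if $|p_B(s)|\geq2$, then some column $A(s)_B^{-1}e_i$ is not integral, and it is a vertex when $b_B=e_i$ and the other entries of $b$ are large. More generally, $\mu^*$ bounds the denominators of all these vertices.

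One may also ask about the vertices of the parts of $\cM(b)$ in the individual orthants. By the Hoffman--Kruskal theorem~\cite{HofKru1956} applied to $A(s)\diag(s)$, they are integral for all $b\in\Z^m$ if and only if $\tau^*\leq1$. The two notions are treated together in \cite{HlaHar2023}, but they differ. For instance, the unimodular system $2x_1+x_2\leq1$, $x_1+x_2\leq1$ acquires the vertex $(\frac12,0)^T$ in the nonnegative orthant. Our results apply to both notions.

\paragraph{Graph coloring}
Unimodular systems can express hard combinatorial problems. Given a graph, consider the constraints
\begin{align*}
-e\leq y\leq e,\qquad x_{uv}=y_u-y_v,\ \ |x_{uv}|\geq1\quad\mbox{for each edge }uv.
\end{align*}
Every matrix $A(s)$ of this system is totally unimodular. So the system is feasible exactly when it has an integer solution, that is, when the graph is 3-colorable. In particular, solving \eqref{avlp} for a given $b$ remains NP-hard in the class that we are going to recognize.

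\section{Basic properties of the subdeterminants}\label{sBasic}

The variable $s_j$ appears only in the $j$th column of $A(s)$. Therefore each $p_B$ is a \emph{multilinear} integer polynomial, that is, it has the form $p=\sum_J\gamma_Js^J$ with $\gamma_J\in\Z$. The sign of $D$ plays no role in this section.

\paragraph{Length of a polynomial}
The \emph{length} $\|p\|$ of a polynomial is the sum of the absolute values of its coefficients. It satisfies $\|p+q\|\leq\|p\|+\|q\|$ and $\|pq\|\leq\|p\|\,\|q\|$. By $\E p$ and $\max p$ we mean the average and the maximum of $p$ over all sign vectors. Since $\E(s^Js^{J'})=0$ for $J\neq J'$, a multilinear polynomial obeys Parseval's identity $\E p^2=\sum_J\gamma_J^2$. Integers satisfy $|\gamma|\leq\gamma^2$, which gives the following standard estimate.

\begin{observation}\label{obsParseval}
Every multilinear integer polynomial $p$ satisfies
\begin{align*}
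\max|p|\leq\|p\|\leq\E p^2\leq\max p^2.
\end{align*}
\end{observation}

We also need to divide polynomials. A multilinear factor of a nonzero polynomial has no more terms than the polynomial itself~\cite{GupKay2012}. The Newton polytope argument for this fact, attributed to Oliveira in \cite[Sect.~6.4]{ForShp2016}, controls the length too.

\begin{lemma}\label{lmFactor}
Let $p,q\in\Z[s_1,\dots,s_n]$, where $p$ is multilinear and $q\neq0$. Then $\|p\|\leq\|pq\|$.
\end{lemma}

\begin{proof}
Let $\gamma_Js^J$ be a nonzero term of~$p$. Give the variables real weights that are linearly independent over the rationals, positive on $J$ and negative outside~$J$. The weight of a monomial is the sum of the weights of its variables, counted with multiplicity, so distinct monomials have distinct weights. The heaviest monomial of $p$ is $s^J$. Let $u_J$ be the heaviest monomial of~$q$.

The monomial $s^Ju_J$ arises in only one way as a product of a monomial of $p$ and a monomial of~$q$. Hence its coefficient in $pq$ is a nonzero integer multiple of~$\gamma_J$. By the same uniqueness, different sets $J$ yield different monomials $s^Ju_J$. Summing over $J$ proves the claim.
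\end{proof}

\paragraph{Exchange of rows}
There are exponentially many polynomials $p_B$, and their lengths can be exponential. The next statement shows that the lengths cannot jump from small to very large as $B$ moves away from a fixed set. It is a multivariate counterpart of \cite[Lemma~2]{CelKuh2026}.

\begin{proposition}\label{propGap}
Let $p_{B_0}$ be a nonzero polynomial, and suppose that $\|p_B\|\leq K$ whenever $|B\setminus B_0|\leq1$. Then either $\|p_B\|\leq K$ for every $B$, or $K<\|p_B\|\leq2K^2$ for some~$B$.
\end{proposition}

\begin{proof}
Over the field of rational functions in $s$, form the matrix $T\coloneqq A(s)A(s)_{B_0}^{-1}$ and index its columns by~$B_0$. Let $T[B]$ be its square submatrix with rows $B\setminus B_0$ and columns $B_0\setminus B$. Since $T_{B_0}=I_n$, we have
\begin{align}\label{tableau}
p_B=\pm\,p_{B_0}\det T[B]\quad\mbox{for every }B.
\end{align}
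Every square submatrix of $T$ that avoids the rows in $B_0$ is of the form $T[B]$.

Suppose that $\|p_B\|>K$ for some $B$, and choose such a set with $k\coloneqq|B\setminus B_0|$ minimal. Then $k\geq2$ and $T[B]$ is nonsingular. So $T[B]$ contains a nonsingular submatrix $T[B']$ of order $k-2$, which is empty if $k=2$. Let $T[B_1],\dots,T[B_4]$ be the four submatrices of $T[B]$ of order $k-1$ that contain $T[B']$, suitably numbered. The Desnanot--Jacobi identity (see \cite[Lemma~1]{CelKuh2026}) reads
\begin{align*}
\det T[B]\det T[B']=\det T[B_1]\det T[B_2]-\det T[B_3]\det T[B_4].
\end{align*}
Multiplying by $p_{B_0}^2$ and using \eqref{tableau}, we get the polynomial identity
\begin{align*}
p_B\,p_{B'}=\pm\,p_{B_1}p_{B_2}\pm p_{B_3}p_{B_4}.
\end{align*}
By the minimality of $k$, the right-hand side has length at most $2K^2$. As $p_{B'}\neq0$, Lemma~\ref{lmFactor} gives $\|p_B\|\leq2K^2$.
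\end{proof}

Notice that the proof takes place in the polynomial ring. It does not matter that $p_{B_0}$ or $p_{B'}$ may vanish at most of the sign vectors.

\paragraph{Computation}
To verify the assumption of Proposition~\ref{propGap}, we use Edmonds' matroid intersection algorithm~\cite{Edm1979} in the following form. Given $n$ finite lists of rational vectors, one can in polynomial time choose one vector from each list so that the chosen vectors are linearly independent, or find that this is impossible. We call such a choice \emph{independent}.

\begin{lemma}\label{lmAlg}
The following tasks can be done in time polynomial in the input size and in~$\Delta$.
\begin{enumerate}[(i)]
\item Find $B_0$ such that $p_{B_0}$ is a nonzero polynomial, or confirm that there is none.
\item Given $B$, confirm that $\E p_B^2\leq\Delta^2$, or find a sign vector $s$ with $|p_B(s)|>\Delta$.
\end{enumerate}
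\end{lemma}

\begin{proof}
(i) By Observation~\ref{obsParseval}, a nonzero $p_B$ is nonzero at some sign vector. So we look for an independent choice from the lists $\{A_{*j}-D_{*j},\,A_{*j}+D_{*j}\}$. If there is none, all $p_B$ are zero. Otherwise we obtain a matrix $A(s)$ of rank $n$, and we let $B_0$ index $n$ independent rows of it.

(ii) The coefficient of $s^J$ in $p_B$ is the determinant whose $j$th column is $-(D_B)_{*j}$ for $j\in J$ and $(A_B)_{*j}$ for $j\notin J$. Thus the nonzero terms of $p_B$ correspond to the independent choices from these $n$ pairs of columns. We list them by a depth-first search that decides for $j=1,\dots,n$ whether $j\in J$, and that enters a branch only if the decisions made so far extend to an independent choice. Each new term costs $O(n)$ calls of Edmonds' algorithm. We stop when the list is complete or when the squares of the listed coefficients sum to more than~$\Delta^2$. This happens after at most $\Delta^2+1$ terms, and it decides whether $\E p_B^2\leq\Delta^2$.

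Suppose that $\E p_B^2>\Delta^2$. Substituting $s_1=\pm1$ amounts to replacing $A_{*1}$ by $A_{*1}\mp D_{*1}$ and $D_{*1}$ by zero, so the same test applies to the two resulting polynomials. Their mean squares average to $\E p_B^2$, and we keep one whose mean square exceeds~$\Delta^2$. After treating $s_2,\dots,s_n$ in the same way, we have a sign vector with $p_B(s)^2>\Delta^2$.
\end{proof}

\begin{proposition}\label{propHat}
In time polynomial in the input size and in $\Delta$, one can compute a sign vector $\hat s=\hat s(A,D,\Delta)$ such that at least one of the following holds:
\begin{enumerate}[(a)]
\item $\mu(\hat s)>\Delta$;
\item $\|p_B\|\leq\Delta^2$ for every $B$;
\item $\Delta^2<\|p_B\|\leq2\Delta^4$ for some $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lmAlg}(i). If all $p_B$ are zero, then (b) holds and we return~$e$. Otherwise apply Lemma~\ref{lmAlg}(ii) to the $1+n(m-n)$ sets $B$ with $|B\setminus B_0|\leq1$. If some call produces a sign vector, we return it, and (a) holds. If not, we return~$e$. In that case all these sets satisfy $\|p_B\|\leq\E p_B^2\leq\Delta^2$, and Proposition~\ref{propGap} with $K=\Delta^2$ gives (b) or~(c).
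\end{proof}

\section{Integrality}\label{sIntegr}

We can now answer the question of Hlad\'{\i}k and Hartman.

\begin{theorem}\label{thmUnimod}
Let $\hat s\coloneqq\hat s(A,D,1)$. The following conditions are equivalent, and they can be checked in polynomial time:
\begin{enumerate}[(i)]
\item $A(s)$ is unimodular for every sign vector $s$;
\item every polynomial $p_B$ is zero or has the form $\pm s^J$;
\item $A(s)$ is unimodular for $s\in\{e,\ e-2e_1,\ \dots,\ e-2e_n,\ \hat s\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (ii) says that $\|p_B\|\leq1$ for every $B$, so it is equivalent to (i) by Observation~\ref{obsParseval}. Clearly (i) implies~(iii).

Assume (iii) and consider Proposition~\ref{propHat} with $\Delta=1$. Case (a) is excluded. In case (c), some $p_B$ has length~$2$, so $p_B=\pm s^J\pm s^{J'}$. If the two signs agree, then $|p_B(e)|=2$. If they differ, then $J\neq J'$, and $|p_B(e-2e_j)|=2$ for any $j$ that lies in exactly one of $J$ and~$J'$. Both possibilities contradict~(iii). Hence (b) holds, which is~(ii).

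It remains to test the $n+2$ matrices in~(iii). A matrix $A(s)$ of rank less than $n$ is unimodular. Otherwise we take any $B$ with $p_B(s)\neq0$, and we check that $|p_B(s)|=1$ and that $A(s)A(s)_B^{-1}$ is totally unimodular. The latter takes polynomial time by Seymour's decomposition theorem~\cite{Sey1980}; see \cite[Ch.~20]{Schr1986}.
\end{proof}

\begin{example}\label{exHat}
The vector $\hat s$ cannot be omitted, as a variant of the example in \cite[Prop.~11]{HlaHar2023} shows. For a sign vector $\sigma$, let $A=-\diag(\sigma)$ and $D=I_n$. Then $\det A(s)=\pm\prod_j(\sigma_j+s_j)$, so unimodularity fails at $s=\sigma$ and nowhere else. Thus a list fixed in advance must contain all $2^n$ sign vectors, whereas a single computed vector brings the length of the list down to $n+2$.
\end{example}

\paragraph{Boundedness and solvability}
Two more properties of \eqref{avlp} depend on $A$ and $D$ only. The set $\cM(b)$ is bounded for every $b$ if and only if $\cM(0)=\{0\}$, and it is nonempty for every $b$ if and only if $Ax-D|x|<0$ is solvable. In general, these conditions are co-NP-complete and NP-complete, respectively \cite[Obs.~2 and Props.~2--4]{HlaHar2023}. They become tractable when $\mu^*=1$, because $D$ can then be scaled down without changing any signs. Here the \emph{sign pattern} of a vector records which entries are positive, negative and zero.

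\begin{lemma}\label{lmScale}
Let $\mu^*=1$, let $s$ be a sign vector and let $\lambda>0$. Then $A(s)$ and $A(\lambda s)$ have rank~$n$, and the same sign patterns occur in their column spaces.
\end{lemma}

\begin{proof}
By Theorem~\ref{thmUnimod}(ii), each $p_B(\lambda s)$ is a positive multiple of $p_B(s)$. Since $\mu^*=1$, some $p_B$ has the form $\pm s^J$, so both matrices have rank~$n$. Finally, the signs of the maximal subdeterminants of a matrix of full column rank determine the sign patterns in its column space; in the language of oriented matroids, the chirotope determines the covectors \cite[Ch.~3]{BjoLas1999}.
\end{proof}

\begin{proposition}\label{propBound}
Let $\mu^*=1$. Then $\cM(0)=\{0\}$ if and only if the linear system $Ax\leq0$ has no nonzero solution.
\end{proposition}

\begin{proof}
``If.''
Suppose that $0\neq x\in\cM(0)$, and put $s\coloneqq\sgn(x)$. The vector $A(s)x$ is nonpositive and nonzero. By Lemma~\ref{lmScale}, for every $\lambda>0$ there is a unit vector $x^\lambda$ with $A(\lambda s)x^\lambda\leq0$. Any accumulation point of $x^\lambda$ as $\lambda\to0$ is a nonzero solution of $Ax\leq0$.

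``Only if.''
Every solution of $Ax\leq0$ lies in $\cM(0)$.
\end{proof}

The statement fails for $\mu^*=2$, as the system $x-|x|\leq0$, $-x\leq0$ shows.

\begin{proposition}\label{propSolv}
Let $\mu^*=1$. Then solvability of $Ax-D|x|<0$ can be decided in polynomial time.
\end{proposition}

\begin{proof}
Write $f(x)\coloneqq Ax-D|x|$. We maintain a set $I$ of rows, initially all of them. Call $i\in I$ \emph{removable} if some $z$ satisfies $A_Iz\leq0$ and $f_i(z)<0$. Equivalently, $A_Iz\leq0$ has a solution with $A_{i*}z<0$, or with $z_j\neq0$ for some $j$ such that $D_{ij}>0$. This is checked by at most $2n+1$ linear programs. We delete removable rows one at a time as long as there are any. We claim that $f(x)<0$ is solvable if and only if $I$ becomes empty.

Let $z$ witness that $i$ is removable, and let $x$ satisfy $f_k(x)<0$ for all $k\in I\setminus\{i\}$. Take $k\in I$. If $f_k(z)<0$, then $f_k(x+\alpha z)<0$ for large $\alpha$, since $f_k(x+\alpha z)/\alpha\to f_k(z)$. Otherwise $k\neq i$, $A_{k*}z=0$ and $D_{k*}|z|=0$, whence $f_k(x+\alpha z)=f_k(x)<0$. So a solution for the rows $I\setminus\{i\}$ yields one for the rows~$I$. If $I$ becomes empty, induction gives a solution of the whole system.

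Now suppose that the process stops with $I\neq\emptyset$. Then $A_Iz\leq0$ implies $A_Iz=0$ and $D_I|z|=0$. In particular, $\ker A_I\subseteq\ker A(t)_I$ for every $t\in\R^n$. Assume that $f(x)<0$ for some $x$, and put $s\coloneqq\sgn(x)$. By Lemma~\ref{lmScale}, the system $A(\lambda s)_Ix^\lambda<0$ is solvable for every $\lambda>0$. By the inclusion of the kernels, we may take $x^\lambda$ to be a unit vector orthogonal to $\ker A_I$. An accumulation point $z$ as $\lambda\to0$ is a unit vector orthogonal to $\ker A_I$ with $A_Iz\leq0$. But then $z\in\ker A_I$; a contradiction.
\end{proof}

\paragraph{The convex hull}
The next theorem is a Hoffman--Kruskal type characterization that refers to the feasible set alone, and not to its decomposition into orthants. We regard the empty set as an integral polytope.

\begin{theorem}\label{thmHull}
The set $\conv\cM(b)$ is an integral polytope for every $b\in\Z^m$ if and only if $\mu^*\leq1$ and $Ax\leq0$ has no nonzero solution. This can be checked in polynomial time.
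\end{theorem}

\begin{proof}
``If.''
The matrix $A=A(0)$ has rank $n$, so some $p_B$ is nonzero and $\mu^*=1$. By Proposition~\ref{propBound}, we have $\cP_s(0)\subseteq\cM(0)=\{0\}$. Hence each $\cP_s(b)$ is a polytope, and it is integral by unimodularity. Now use~\eqref{union}.

``Only if.''
The set $\cM(0)$ is bounded and contains the cone $\{x;\,Ax\leq0\}$, so this cone is trivial. Fix a sign vector $s$ and $b\in\Z^m$. Choose a positive integer $\alpha$ such that $|x|\leq\alpha e$ for all $x\in\cM(b)$, and put $z\coloneqq\alpha s$ and $b'\coloneqq b+A(s)z$. For $y\in\cM(b')$, the inequality $|y-z|\geq|y|-|z|$ gives
\begin{align*}
A(y-z)-D|y-z|\leq(Ay-D|y|)-(Az-D|z|)\leq b'-A(s)z=b.
\end{align*}
Thus $|y-z|\leq\alpha e$, so $\diag(s)y\geq0$ and $y\in\cP_s(b')$. Therefore $\cM(b')=\cP_s(b')=z+\cP_s(b)$, and $\cP_s(b)$ is integral. Since $s$ and $b$ were arbitrary, $\mu^*\leq1$ by Section~\ref{ssMotiv}.

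The two conditions are checked by Theorem~\ref{thmUnimod} and by linear programming.
\end{proof}

\section{Bounded subdeterminants}\label{sDelta}

For $\Delta\geq2$, the polynomials $p_B$ need not be monomials, and even the rank of $A(s)$ may vary with~$s$. Proposition~\ref{propHat} still applies, but we need a richer family of fixed sign vectors.

\paragraph{Small-bias sets}
Let $\E_{\cS}$ denote the average over a nonempty multiset $\cS$ of sign vectors. The multiset is \emph{$\eps$-biased} if $|\E_{\cS}s^J|\leq\eps$ for all $J\neq\emptyset$. On sign vectors, every monomial coincides with some $s^J$, so every polynomial $g$ then satisfies
\begin{align}\label{bias}
|\E_{\cS}g-\E g|\leq\eps\|g\|.
\end{align}
By Naor and Naor~\cite{NaoNao1993}, there is an absolute constant $\kappa$ such that an $\eps$-biased multiset of size $O(n/\eps^\kappa)$ can be constructed in time polynomial in $n$ and~$1/\eps$. We use the value
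\begin{align*}
\eps_\Delta\coloneqq4^{-\Delta-2}\Delta^{-4}.
\end{align*}

The following lemma says that a short polynomial that exceeds $\Delta$ once does so often. The successive fixing of products $s^J$ in its proof is the elimination step of Crowston et al.\ \cite[Algorithm~$\mathcal{H}$ and Thm.~1]{CroFel2011}.

\begin{lemma}\label{lmTail}
Let $p$ be a multilinear integer polynomial with $\|p\|\leq2\Delta^4$ and $\max|p|>\Delta$, and let $\cS$ be $\eps_\Delta$-biased. Then $|p(s)|>\Delta$ for at least an $\eps_\Delta$ fraction of the members of~$\cS$.
\end{lemma}

\begin{proof}
Write $p=\sum_J\gamma_Js^J$. Replacing $p$ by $-p$ if necessary, we may assume that $\gamma_\emptyset\geq-\Delta$ and that $p(z)\geq\Delta+1$ for some sign vector~$z$. This is clear if $|\gamma_\emptyset|\leq\Delta$. Otherwise we make $\gamma_\emptyset=\E p$ positive and let $z$ maximize~$p$.

The subsets of $\{1,\dots,n\}$ form a group under symmetric difference. For a family $V$ of subsets, define the integer $w(V)\coloneqq\sum_{J\in V}\gamma_Jz^J$. Suppose that $V$ is a subgroup with $w(V)\leq\Delta$. The values of $w$ on the cosets of $V$ sum to $p(z)\geq\Delta+1$, so some coset $V'\neq V$ has $w(V')\geq1$. Then $V\cup V'$ is a subgroup of twice the size, and $w(V\cup V')\geq w(V)+1$. We start from $V=\{\emptyset\}$, where $w(V)\geq-\Delta$. After at most $2\Delta+1$ steps, we reach a subgroup with
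\begin{align*}
w(V)\geq\Delta+1,\qquad|V|\leq2^{2\Delta+1}.
\end{align*}
Define
\begin{align*}
h(s)\coloneqq\frac{1}{|V|}\sum_{J\in V}z^Js^J,\qquad g\coloneqq h\cdot(p-\Delta).
\end{align*}
For a sign vector $s$, the map $J\mapsto z^Js^J$ is a homomorphism from $V$ to $\{\pm1\}$, so $h(s)\in\{0,1\}$. Further, $\|h\|=1$, whence $\|g\|\leq3\Delta^4$. By orthogonality of the monomials,
\begin{align*}
\E g=\frac{w(V)-\Delta}{|V|}\geq2^{-2\Delta-1}=8\Delta^4\eps_\Delta.
\end{align*}
Now \eqref{bias} gives $\E_{\cS}g\geq5\Delta^4\eps_\Delta$. On sign vectors we have $g\leq2\Delta^4$, and $g$ is positive only where $p>\Delta$. The claim follows.
\end{proof}

\begin{theorem}\label{thmDelta}
Let $\cS$ be $\eps_\Delta$-biased and let $\hat s\coloneqq\hat s(A,D,\Delta)$. Then
\begin{align*}
\mu^*\leq\Delta\quad\Longleftrightarrow\quad\mu(s)\leq\Delta\ \mbox{ for every }s\in\cS\cup\{\hat s\}.
\end{align*}
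Consequently, $\mu^*\leq\Delta$ is decided by $2^{O(\Delta)}n$ sign vectors, which can be computed deterministically in time $2^{O(\Delta)}$ times a polynomial in the input size. All of them but one depend on $n$ and $\Delta$ only.
\end{theorem}

\begin{proof}
One implication is trivial. For the other, suppose that $\mu^*>\Delta$ and $\mu(\hat s)\leq\Delta$, so that case (b) or (c) of Proposition~\ref{propHat} holds. In case (b), take any $B$ with $\max|p_B|>\Delta$. In case (c), take the set $B$ given there; it satisfies $\max p_B^2\geq\|p_B\|>\Delta^2$ by Observation~\ref{obsParseval}. In both cases $\|p_B\|\leq2\Delta^4$, and Lemma~\ref{lmTail} provides $s\in\cS$ with $\mu(s)>\Delta$. The bounds on size and time follow from $1/\eps_\Delta=2^{O(\Delta)}$.
\end{proof}

Thus, for every fixed $\Delta$, the recognition problem for absolute value systems is polynomially equivalent to its special case $D=0$. For $\Delta\geq2$, the test of a single matrix is a separate question (see~\cite{CelKuh2026}), which we do not address. When $m-n$ is bounded, as for the square systems arising from absolute value equations, a single matrix is tested by enumeration. Theorem~\ref{thmDelta} then gives a complete algorithm with running time $2^{O(\Delta)}$ times a polynomial.

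\paragraph{Subdeterminants of all orders}
For $\tau$, the computed vector is not needed. In contrast to Example~\ref{exHat}, a violation is never confined to a few orthants.

\begin{corollary}\label{corTotal}
If $\tau^*>\Delta$, then $\tau(s)>\Delta$ for at least an $\eps_\Delta$ fraction of every $\eps_\Delta$-biased multiset. In particular, the inequality $\tau(s)>\Delta$ holds either for no sign vector or for at least $\eps_\Delta2^n$ of them.
\end{corollary}

\begin{proof}
Suppose that $|A_{ij}|+D_{ij}>\Delta$ for some $i,j$. Then $|A(s)_{ij}|>\Delta$ for one of the two values of $s_j$, and each value is taken on a fraction of at least $(1-\eps_\Delta)/2\geq\eps_\Delta$. Otherwise, append the rows of $I_n$ and let $B_0$ index them. Then $p_{B_0}=1$, and the polynomials $p_B$ with $|B\setminus B_0|=1$ are, up to sign, the entries $A_{ij}-D_{ij}s_j$. So Proposition~\ref{propGap} applies with $K=\Delta^2$, and we conclude by Lemma~\ref{lmTail} as in the previous proof. The last claim holds because $\{\pm1\}^n$ is $0$-biased.
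\end{proof}

\paragraph{Approximation}
If we accept a quadratic loss, then $\Delta^{O(1)}\cdot O(n)$ sign vectors are enough.

\begin{proposition}
Let $\cS$ be $1/(5\Delta^8)$-biased and let $\hat s\coloneqq\hat s(A,D,\Delta)$. If $\mu(s)\leq\Delta$ for every $s\in\cS\cup\{\hat s\}$, then $\mu^*\leq\Delta^2$.
\end{proposition}

\begin{proof}
In case (c) of Proposition~\ref{propHat} we would have $\E p_B^2\geq\|p_B\|\geq\Delta^2+1$ and $\|p_B^2\|\leq4\Delta^8$. Then \eqref{bias} would give $\E_{\cS}p_B^2>\Delta^2$, contrary to the assumption. Hence (b) holds, and Observation~\ref{obsParseval} yields $\mu^*\leq\Delta^2$.
\end{proof}

\paragraph{Absolute values of linear forms}
A system $Ax-D|Cx|\leq b$ with $D\in\Z^{m\times k}$ and $C\in\Z^{k\times n}$ leads to the matrices $A-D\diag(s)C$, $s\in\{\pm1\}^k$. Each of them is the Schur complement of $I_k$ in
\begin{align*}
\begin{pmatrix}A&D\diag(s)\\C&I_k\end{pmatrix},
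\end{align*}
where every $s_j$ appears in one column only. The larger matrix has full column rank exactly when the smaller one does, and its maximal subdeterminants that use the last $k$ rows are the maximal subdeterminants of the smaller one. So the latter are multilinear, and both tasks of Lemma~\ref{lmAlg} can be solved for them. Nothing else was used in Theorems~\ref{thmUnimod} and~\ref{thmDelta}. They therefore remain valid, with $k+2$ and $2^{O(\Delta)}k$ sign vectors, respectively.

This includes an interval matrix with integer midpoint $A$ and integer radius~$D$. Its members are the matrices $A-\sum_{i,j}t_{ij}D_{ij}e_ie_j^T$ with $|t_{ij}|\leq1$, and by multilinearity their subdeterminants are extremal at $t_{ij}=\pm1$. Hence $2^{O(\Delta)}mn$ members decide whether the maximal subdeterminants of all members lie in $[-\Delta,\Delta]$.

\section{Lower bounds}\label{sLower}

\paragraph{Number of orthants}
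Corollary~\ref{corTotal} provides a fixed list of $2^{O(\Delta)}n$ sign vectors and a fraction $2^{-O(\Delta)}$. Apart from the constants in the exponents, neither can be improved.

\begin{proposition}\label{propList}
Let $n>\Delta$. Suppose that $\cS\subseteq\{\pm1\}^n$ contains a vector with $\tau(s)>\Delta$ for every system in $n$ variables with $\tau^*>\Delta$. Then $|\cS|\geq2^{\Delta-1}(n-\Delta+1)$. Moreover, there are systems with $\tau(s)>\Delta$ for exactly a $2^{-\Delta}$ fraction of all sign vectors.
\end{proposition}

\begin{proof}
Take disjoint nonempty sets $J_1,\dots,J_\Delta\subseteq\{1,\dots,n-1\}$ and signs $\sigma_1,\dots,\sigma_\Delta$. For each $J_i=\{j_1,\dots,j_r\}$, put $\ell_i\coloneqq j_r$ and introduce rows with the left-hand sides
\begin{align*}
x_{j_1}-\sigma_ix_n,\quad x_{j_2}-|x_{j_1}|,\quad\dots,\quad x_{j_r}-|x_{j_{r-1}}|.
\end{align*}
In $A(s)$, each of these rows has two entries $\pm1$, and together they form the edges of a tree on $\{n\}\cup J_1\cup\dots\cup J_\Delta$. So they form a totally unimodular matrix. Add the last row $-x_n-\sum_i|x_{\ell_i}|$. The determinant on all the rows and all the columns of the tree equals
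\begin{align}\label{spider}
\pm\big(1+\sigma_1s^{J_1}+\dots+\sigma_\Delta s^{J_\Delta}\big).
\end{align}

No other subdeterminant can exceed $\Delta$ in absolute value. Indeed, such a subdeterminant must use the last row, and the vector $u$ of the cofactors of this row must be nonzero in all the columns $n,\ell_1,\dots,\ell_\Delta$. The vector $u$ spans the kernel of the remaining rows of the submatrix. Its support is connected by the edges corresponding to these rows, since otherwise the restriction of $u$ to one component would be another kernel vector. Hence the submatrix contains the whole tree. By \eqref{spider}, we have $\tau(s)>\Delta$ if and only if $s^{J_i}=\sigma_i$ for all~$i$. This proves the second claim.

For the first claim, choose $J_i=\{i\}$ for $i<\Delta$, and split $\cS$ into $2^{\Delta-1}$ classes according to $s_1,\dots,s_{\Delta-1}$. For each nonempty $J\subseteq\{\Delta,\dots,n-1\}$, the product $s^J$ must take both values on each class. On a class with $q$ members, constancy of $s^J$ amounts to $q-1$ homogeneous linear equations modulo~$2$ for the $n-\Delta$ entries of the indicator vector of~$J$. These equations have no nonzero solution, so $q\geq n-\Delta+1$.
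\end{proof}

\paragraph{Running time}
The Exponential Time Hypothesis implies that the maximum cut of a graph $(V,E)$ cannot be found in time $2^{o(|V|+|E|)}$. This follows from the sparsification lemma~\cite{ImpPat2001} and the standard linear-size reductions. The maximum cut was first related to sign-dependent determinants by Poljak and Rohn~\cite{PolRoh1993}. We need a version in which the determinants stay small.

\begin{proposition}
Checking $\mu^*\leq\Delta$ is co-NP-complete when $\Delta$ is a part of the input, even if $\Delta$ is written in unary, $m=n$, and all entries of $A$ and $D$ lie in $\{0,\pm1\}$. Under the Exponential Time Hypothesis, this case cannot be solved in time $2^{o(\Delta)}n^{O(1)}$.
\end{proposition}

\begin{proof}
A pair $s,B$ certifies $\mu^*>\Delta$. For hardness, take a graph $(V,E)$ and orient its edges arbitrarily. We use the variables $y$, $x_v$, $w_v$, $z_{uv}$ and the left-hand sides
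\begin{align*}
x_v-y,\ \ w_v-|x_v|\quad(v\in V),\qquad
z_{uv}-w_u+w_v\quad(uv\in E),\qquad
-\sum_{uv\in E}|z_{uv}|.
\end{align*}
The system is square. Let $s_v$ and $t_{uv}$ be the signs belonging to $x_v$ and $z_{uv}$. Without the last row and the column of $y$, the matrix is triangular with unit diagonal. Eliminating this block, we find that the determinant is
\begin{align*}
\pm\sum_{uv\in E}t_{uv}(s_u-s_v).
\end{align*}
Hence $\mu^*$ is twice the size of a maximum cut. For $1\leq k\leq|E|$, a cut with at least $k$ edges exists if and only if $\mu^*>\Delta\coloneqq2k-1$. Since $\Delta<2|E|$, both claims follow.
\end{proof}

\paragraph{Half-integer data}
The link between subdeterminants and integrality of vertices requires only that the matrices $A(s)$ be integral. Our algorithms use more, namely integrality of $A$ and $D$ themselves. This is essential. The reduction below adapts the one for paths with forbidden pairs~\cite{GabMah1976}.

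\begin{proposition}\label{propHalf}
Suppose that $A$ and $D\geq0$ may have half-integer entries, subject to $A-D$ and $A+D$ being integral. Then checking $\tau^*\leq1$ and checking $\mu^*\leq1$ are both co-NP-complete.
\end{proposition}

\begin{proof}
Membership in co-NP is clear. Consider a formula in conjunctive normal form with $q$ clauses and $N$ occurrences of literals. Take vertices $v_0,\dots,v_q$. For each occurrence in the $i$th clause, join $v_{i-1}$ to $v_i$ by a new path of length~$2N$. For any two occurrences of complementary literals, select one edge on each of their paths and call these two edges a pair; we choose all pairs to be disjoint. Finally, add the edge $v_0v_q$.

Let $\chi_g$ be the $0$--$1$ incidence vector of an edge~$g$. An unpaired edge $g$ gives the columns $A_{*j}=\chi_g$ and $D_{*j}=0$. A pair $\{g,h\}$ gives the columns
\begin{align*}
A_{*j}=\tfrac12(\chi_g-\chi_h),\qquad D_{*j}=\tfrac12(\chi_g+\chi_h),
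\end{align*}
so that $A(s)_{*j}$ is $\chi_g$ or $-\chi_h$. Up to the signs of columns, the matrices $A(s)$ are thus the incidence matrices of the subgraphs obtained by deleting one edge from each pair. Such a matrix is totally unimodular if and only if the subgraph is bipartite \cite[Sect.~19.3]{Schr1986}.

The odd cycles of the graph consist of the edge $v_0v_q$ and one whole path for each clause. Such a cycle survives in one of the subgraphs exactly when no two of its paths belong to complementary literals. Therefore $\tau^*>1$ if and only if the formula is satisfiable. Appending the rows of $I_n$ gives the claim for~$\mu^*$.
\end{proof}

\section{Conclusion}

For integer data, the $2^n$ matrices of an absolute value linear program are much less independent than they appear. Their unimodularity is decided by $n+2$ of them, and any bound $\Delta$ on their maximal subdeterminants by $2^{O(\Delta)}n$ of them. This settles the complexity of vertex integrality raised in~\cite{HlaHar2023}. For unimodular systems of full rank, we also obtained polynomial tests of boundedness and of solvability for every right-hand side.

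The following questions are left open:
\begin{itemize}
\item
\emph{Boundedness and solvability for a fixed $\Delta\geq2$.}

Are they polynomially decidable when $1\leq\mu^*\leq\Delta$? The scaling argument of Lemma~\ref{lmScale} does not extend to this case.
\item
\emph{The exact fraction of violating orthants.}

By Corollary~\ref{corTotal} and Proposition~\ref{propList}, its smallest positive value lies between $4^{-\Delta-2}\Delta^{-4}$ and $2^{-\Delta}$.
\item
\emph{Integrality of the convex hull of an unbounded feasible set.}

The necessity of unimodularity in Theorem~\ref{thmHull} was derived from boundedness, and we do not know the right condition without it.
\end{itemize}

\end{document}
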